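\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BH}{{\rm H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Spherical Lower Bounds for the Ising Ferromagnet\\ on an Arbitrary Graph at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher's inequality, in the spectral form given by Saade, Krzakala and Zdeborov\'a, bounds the correlations of an Ising ferromagnet from above by the inverse of a linear operator, at high temperature. We prove a bound in the opposite direction, which holds on every finite graph, for all non-negative couplings and fields, and at every temperature. Each correlation and magnetization is at least that of the spherical model on the same graph, with couplings and fields divided by a factor $\kappa\le 15$. One can take $\kappa=1+O(\eps^{1/4})$, where $\eps$ is the largest Onsager reaction term, and no factor below $1$ is possible. For the partition function the comparison holds with factor exactly $1$. All the bounds are computed from one convex problem in $n$ variables. As a consequence, the mean-field critical temperature is correct up to a relative error $O(p^{1/4})$ on every infinite weighted graph of constant total weight whose random walk has return probabilities at most $p$. This requires no symmetry, reflection positivity or assumption on the dimension.
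\end{abstract}

\section{Introduction}

The ferromagnetic Ising model on a graph $G=(V=[n],E)$ is the probability distribution
\begin{equation}\label{Ising}
\mathbb{P}(\sigma)=\frac1{\mathcal Z}\exp\Big[\sum_{(xy)\in E}J_{xy}\sigma_x\sigma_y+\sum_{x\in V}h_x\sigma_x\Big],\qquad \sigma\in\{\pm1\}^n,
\end{equation}
with $J_{xy}\ge0$ and $h_x\ge0$. In statistical physics as in inference, one wants to know its partition function $\mathcal Z$, and its magnetizations and correlations
\begin{equation}\label{moments}
M_x=\E(\sigma_x),\qquad \chi_{xy}=\E(\sigma_x\sigma_y).
\end{equation}
Randomized algorithms approximate these numbers in polynomial time \cite{JS}, but do not say how they depend on the graph. For that purpose one looks for inequalities that compare the model with a linear one.

In one direction such inequalities are classical. Fisher \cite{Fisher} bounded correlations by sums over walks. Saade, Krzakala and Zdeborov\'a \cite{SKZ} turned this into bounds on an arbitrary given graph. If the non-backtracking operator has spectral radius below $1$, then $\mathcal Z$ is bounded above in terms of $\det\BH$, and $\chi\le\BH^{-1}$ entrywise, where $\BH$ is the Bethe Hessian. These bounds certify that a model is disordered. They cannot certify that it is ordered, and they leave open how far the true transition is from the point at which $\BH$ becomes singular.

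Lower bounds on correlations are harder, because a sum over walks that loses a constant factor at each step cannot reach the ordered phase. The Bethe approximation bounds $\mathcal Z$ from below \cite{Ruozzi}, but this gives no control of long-distance correlations. The sharpest known tool is the infrared bound of Fr\"ohlich, Simon and Spencer \cite{FSS}. It shows that the Ising model on $\mathbb Z^d$ is ordered whenever the spherical model \cite{BK} is, and it needs reflection positivity. On general graphs, the existence of an ordered phase has been obtained through percolation. Duminil-Copin, Goswami, Raoufi, Severo and Yadin \cite{DGRSY} compared percolation with the Gaussian free field when the isoperimetric dimension exceeds $4$. Easo, Severo and Tassion \cite{EST} treated all uniformly transient graphs with equal couplings. Hartarsky, Severo and Teixeira \cite{HST} treated weighted graphs under an isoperimetric inequality, and proved that $p_c\le C/d$ on transitive graphs of degree $d$ and superlinear growth. These theorems locate the transition at best up to a constant factor. The mean-field constant itself is known for particular families, such as Kac models \cite{CP,BZ}, spread-out models in high dimension \cite{DMPS}, and spread-out percolation on transitive graphs of polynomial growth \cite{ST}.

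In this paper we compare the Ising model with the spherical model, entry by entry, on an arbitrary graph. The main result is Theorem \ref{th:main}: the Ising model with couplings $\kappa K$ has correlations at least as large as the spherical model with couplings $K$. The factor $\kappa$ is at most $15$, and it tends to the optimal value $1$ when the reaction of the graph on each spin is small. The spherical model is the limit $N\to\infty$ of the $O(N)$ model \cite{Stanley,Knops}. The theorem is therefore an analogue for $N=\infty$ of the comparison of Aizenman and Simon \cite{AS} for $N=2$, up to the factor $\kappa$.

The proof does not use an expansion. The derivative of an Ising magnetization with respect to the field at a vertex is determined by the effect of pinning that vertex to $+1$. We show that the spherical magnetization satisfies the same relation as an inequality, and conclude by induction on the graph. The work lies in proving this inequality with a constant that does not depend on the graph. It rests on a maximum principle for the linear response of the spherical model.

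\subsection{Notations and definitions}\label{sec:def}

Inequalities between vectors or matrices are entrywise. Products, quotients and powers of vectors are taken coordinate by coordinate, and $A\circ A$ is the matrix with entries $A_{xy}^2$. We write $A_x$ for the column of $A$ with index $x$, $e_x$ for a basis vector, $\one$ for the all-ones vector and $\one_S$ for the indicator of a set $S$. A \emph{coupling matrix} is a symmetric non-negative matrix with zero diagonal.

Given a coupling matrix $K$, consider the problem
\begin{equation}\label{def:F}
F(K)=\frac12\min_{\Lambda}\big[\Tr\Lambda-n-\log\det(\Lambda-K)\big],
\end{equation}
where $\Lambda=\diag(\Lambda_x)$ ranges over the diagonal matrices for which $\Lambda-K$ is positive definite. The bracket is $\sum_i(\lambda_i-1-\log\lambda_i)$, summed over the eigenvalues of $\Lambda-K$, so the minimum is attained. With $\Sigma=(\Lambda-K)^{-1}$, the bracket has gradient $(1-\Sigma_{xx})_x$ and positive definite Hessian $\Sigma\circ\Sigma$. The minimizer is therefore unique, depends smoothly on $K$, and is characterized by
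\begin{equation}\label{def:Sigma}
\Sigma=(\Lambda-K)^{-1}\ \text{ is positive definite},\qquad \Sigma_{xx}=1\quad\text{for all }x.
\end{equation}
We call $\Sigma=\Sigma(K)$ the \emph{spherical correlation matrix}, and the numbers $\Lambda_x$ the \emph{masses}. This is the spherical model with one constraint per site \cite{Knops}. The quantity
\begin{equation}\label{onsager}
\Lambda_x-1=\sum_yK_{xy}\Sigma_{xy}\ \ge 0
\end{equation}
is the Onsager reaction term at $x$.

Fields $k_x\ge0$ are included by adding a vertex $g$ with $K_{xg}=k_x$. The \emph{spherical magnetization} $m_x=m_x(K,k)$ is the entry $(x,g)$ of the enlarged correlation matrix. By block inversion, the masses on $V$ and the vector $m$ satisfy
\begin{equation}\label{def:m}
C=(\Lambda-K)^{-1}\ \text{ is positive definite},\qquad m=Ck,\qquad C_{xx}+m_x^2=1\quad\text{for all }x\in V.
\end{equation}
Conversely, a solution of \eqref{def:m} gives a solution of \eqref{def:Sigma} on $V\cup\{g\}$, with $\Lambda_g=1+\sum_xk_xm_x$. Hence \eqref{def:m} has exactly one solution. Finally, for $\eps\ge0$ we set
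\begin{equation}\label{def:kappa}
\kappa(\eps)=\min\{15,\ 1+200\,\eps^{1/4}\}.
\end{equation}
The numerical constants have not been optimized.

\subsection{Assumptions}

The only assumption is that all couplings and fields are non-negative. There is no condition on the temperature, the degrees or the geometry of the graph. We use the inequalities of Griffiths, Kelly and Sherman \cite{KS} in the following form: the quantities \eqref{moments} are non-negative, and non-decreasing in every coupling and field. Statements about $\mathcal Z$ and $\chi$ are made in zero field. They apply to models with fields after adding a spin $g$ with $J_{xg}=h_x$, which doubles $\mathcal Z$ and preserves $\chi$.

\subsection{Algorithms}

Both procedures below solve the smooth convex problem \eqref{def:F}, for instance by a damped Newton method with the gradient and Hessian given above.

\begin{algorithm}[H]
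\caption{Lower bound on the log partition function in zero field}\label{alg:Z}
\begin{algorithmic}[1]
\Require Coupling matrix $J$
\State Compute $\Sigma=\Sigma(J)$
\State Output $n\log2+\sum_{(xy)\in E}J_{xy}\Sigma_{xy}+\frac12\log\det\Sigma$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Lower bounds on all the correlations in zero field}\label{alg:chi}
\begin{algorithmic}[1]
\Require Coupling matrix $J$
\State Choose $c\in[1,15]$ such that the masses of $J/c$ satisfy $\kappa(\max_x\Lambda_x-1)\le c$
\State Output $\Sigma(J/c)$
\end{algorithmic}
\end{algorithm}

The choice $c=15$ is always allowed. The masses increase with the couplings (Lemma \ref{lem:mass}), so the smallest allowed $c$ can be found by bisection.

\section{Main results}

The two theorems of this section are proved in Section \ref{sec:proofs}. Their corollaries are proved as they are stated.

\subsection{Bound on the partition function}

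\begin{theorem}\label{th:Z}
For every coupling matrix $J$, the Ising model in zero field satisfies
\begin{equation}\label{boundZ}
\log\mathcal Z\ \ge\ n\log2+F(J)\ =\ n\log 2+\max_S\Big[\sum_{(xy)\in E}J_{xy}S_{xy}+\frac12\log\det S\Big],
\end{equation}
where $S$ ranges over the positive definite matrices with unit diagonal. The maximum is attained at $S=\Sigma(J)$.
\end{theorem}

Any such $S$ gives a valid bound, so the optimization in Algorithm \ref{alg:Z} need not be exact. The right-hand side has the form of the log-determinant relaxation of Wainwright and Jordan \cite{WJ}, who obtain an upper bound with $S+\frac13 I$ inside the determinant and a different additive constant.

\subsection{Bound on the magnetizations and correlations}

\begin{theorem}\label{th:main}
Let $K$ be a coupling matrix on a finite set $V$ and let $k\ge0$. Let $\Lambda$ and $m$ be given by \eqref{def:m}, and put $\eps=\max_{x\in V}\Lambda_x-1$. Consider the Ising model \eqref{Ising} with
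\[
J\ge\kappa(\eps)K,\qquad h\ge\kappa(\eps)k .
\]
Then
\begin{equation}\label{boundM}
M_x\ge m_x\qquad\text{for all }x\in V.
\end{equation}
If $k=0$, then moreover
\begin{equation}\label{boundchi}
\chi\ \ge\ \Sigma(K)=(\Lambda-K)^{-1}.
\end{equation}
In particular, every ferromagnet satisfies $M\ge m(J/15,h/15)$ and $\chi\ge\Sigma(J/15)$.
\end{theorem}

On a single edge with a small coupling $K$, the spherical correlation is $K+O(K^3)$ and the Ising correlation is $\tanh(\kappa K)$. So no factor $\kappa<1$ is possible, and $\kappa(\eps)$ is asymptotically optimal as $\eps\to0$. We expect the theorem to hold with $\kappa=1$, as Theorem \ref{th:Z} does, but we have not proved this. With $\kappa=15$, the proof also applies to the connection probabilities of bond percolation with edge probabilities $1-e^{-J_{xy}}$.

To use the theorem one does not have to solve \eqref{def:m}. Any Gaussian ferromagnet becomes a spherical model once each of its variables is normalized. We apply this remark first to the phase transition.

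Let $w$ be a coupling matrix on a countably infinite set, with $\sum_yw_{xy}=1$ for every $x$. An example is the adjacency matrix of a $d$-regular graph, divided by $d$. Let $M^*_x(\beta)$ be the magnetization in the infinite-volume plus state with couplings $\beta w$ and zero field. Let $\beta_c$ be the infimum of the $\beta$ for which $M^*(\beta)\neq0$. The classical mean-field bound is $\beta_c\ge1$.

\begin{corollary}\label{cor:transition}
Suppose that the random walk with transition matrix $w$ returns to its starting point with probability at most $p<1$, whatever that point is. Put $\mathcal G=1/(1-p)$. Then for every $b>\mathcal G$, every $\beta\ge b\,\kappa(b-1)$ and every $x$,
\begin{equation}
M^*_x(\beta)^2\ \ge\ 1-\mathcal G/b .
\end{equation}
Consequently
\begin{equation}\label{betac}
1\ \le\ \beta_c\ \le\ \mathcal G\,\kappa(\mathcal G-1),
\end{equation}
and $\beta_c=1+O(p^{1/4})$ as $p\to0$, uniformly over all such $w$.
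\end{corollary}

\noindent\emph{Proof:}
Let $U$ be a finite set and let $w_U$ be the restriction of $w$ to $U$. The Green function $\Gamma=(I-w_U)^{-1}$ of the walk killed outside $U$ is positive definite, and $\Gamma_{xx}\le\mathcal G$. Put $a=b-\mathcal G$ and $r_x=(\Gamma_{xx}+a)^{1/2}\le\sqrt b$, and define on $U$
\[
K_{xy}=r_xr_yw_{xy},\qquad k_x=\sqrt a\,r_x\sum_{y\notin U}w_{xy}.
\]
Then \eqref{def:m} is solved by $\Lambda_x=r_x^2$, $C_{xy}=\Gamma_{xy}/(r_xr_y)$ and $m_x=\sqrt a/r_x$. We have $\eps\le b-1$, $K\le bw_U$ and $k_x\le b\sum_{y\notin U}w_{xy}$. Theorem \ref{th:main} thus applies to the Ising model on $U$ with plus boundary condition, and gives $M_x\ge\sqrt{a/b}$. Let $U$ increase to the whole set. For \eqref{betac}, let $b$ decrease to $\mathcal G$. \qed
\medskip

For translation-invariant, reflection positive couplings, the infrared bound \cite{FSS} gives $\beta_c\le\mathcal G$ and $M^*(\beta)^2\ge1-\mathcal G/\beta$. Corollary \ref{cor:transition} extends both statements to arbitrary $w$, at the cost of the factor $\kappa$. It shows that a single number, the largest return probability, suffices to guarantee that mean-field theory finds the critical temperature. Nothing is assumed about the rate of decay of the heat kernel, and the bubble diagram may diverge.

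\subsection{Relation to the Bethe Hessian and susceptibility propagation}

The Bethe Hessian of the model in zero field has entries
\[
\BH_{xx}=1+\sum_y\sinh^2J_{xy},\qquad \BH_{xy}=-\sinh J_{xy}\cosh J_{xy}\quad(x\ne y).
\]
Let $\rho$ be the spectral radius of the non-backtracking operator with edge weights $\tanh J_{xy}$. It is shown in \cite{SKZ} that if $\rho<1$, then $\BH$ is invertible, susceptibility propagation converges to $\BH^{-1}$, and $\chi\le\BH^{-1}$. Theorem \ref{th:main} gives a converse, whose quality can be read from the diagonal of the output. We write $\chi(J)$ for the zero-field correlations with couplings $J$.

\begin{corollary}\label{cor:bethe}
Assume that $\rho<1$, and let $\eps=\max_x\BH_{xx}(\BH^{-1})_{xx}-1$. Then
\begin{equation}
\chi(J)\ \le\ \BH^{-1}\ \le\ (1+\eps)\,\chi(cJ),\qquad c=(1+\eps)^2\kappa(\eps).
\end{equation}
\end{corollary}

\noindent\emph{Proof:}
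The symmetric matrix $\BH$ has non-positive off-diagonal entries and a non-negative inverse, so it is positive definite \cite[Chapter 6]{BP}. Put $r_x^2=(\BH^{-1})_{xx}\ge\chi_{xx}=1$. Since also $\BH_{xx}\ge1$, both $r_x^2$ and $\BH_{xx}$ are at most $1+\eps$. Hence $-\BH_{xy}\le J_{xy}\cosh^2J_{xy}\le(1+\eps)J_{xy}$ for $x\neq y$. The matrix with entries $(\BH^{-1})_{xy}/(r_xr_y)$ is $\Sigma(K)$ for the couplings $K_{xy}=-r_xr_y\BH_{xy}\le(1+\eps)^2J_{xy}$. Its masses are $r_x^2\BH_{xx}\le1+\eps$. Now apply \eqref{boundchi}. \qed
\medskip

Nothing is assumed about the model with couplings $cJ$, which may be ordered. Note that $\eps$ is small only if every coupling is weak, so the corollary does not recover the exactness of $\BH^{-1}$ on trees with strong couplings.

Adjusting the diagonal of a linear response operator so that each spin has the correct variance is the idea behind the adaptive TAP equations \cite{OW} and susceptibility propagation with diagonal consistency \cite{YT}. Equation \eqref{def:Sigma} is the paramagnetic adaptive TAP equation. Our two theorems show that, for a ferromagnet, it yields rigorous lower bounds.

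\section{Proofs}\label{sec:proofs}

\subsection{Green functions and their squares}

A \emph{Z-matrix} is a square matrix whose off-diagonal entries are non-positive. A \emph{Stieltjes matrix} is a symmetric positive definite Z-matrix. We use the following standard facts \cite[Chapter 6]{BP}.
\begin{itemize}
\item A Stieltjes matrix has a non-negative inverse. So does a Z-matrix whose column sums, or whose row sums, are all strictly positive.
\item If $A$ is Stieltjes, so are its principal submatrices, and so are the inverses of the principal submatrices of $A^{-1}$ (these are Schur complements of $A$).
\end{itemize}
Two consequences will be used repeatedly. First, if $A\le A'$ are both Stieltjes, then $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}\ge0$. Second, a Stieltjes matrix $A$ satisfies the \emph{maximum principle}: for any set $S$ and vector $f$,
\begin{equation}\label{MP}
f\ge0\text{ on }S\quad\text{and}\quad Af\ge0\text{ outside }S\qquad\Longrightarrow\qquad f\ge0 .
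\end{equation}
Indeed, if $T$ is the complement of $S$, then $A_{TT}f_T\ge-A_{TS}f_S\ge0$, and $A_{TT}^{-1}\ge0$.

\begin{lemma}\label{lem:LQ}
Let $L$ be a Stieltjes matrix such that $\omega=L\one$ is strictly positive. Let $\Gamma=L^{-1}$ and $Q=\Gamma\circ\Gamma$. Then $LQ$ is a Z-matrix with strictly positive column sums.
\end{lemma}

\noindent\emph{Proof:}
Column $a$ of $LQ$ is $L(f^2)$, with $f=\Gamma_a$. Its sum is $\sum_y\omega_yf_y^2>0$. For $z\ne a$ we have $(Lf)_z=0$, and so
\[
\big(L(f^2)\big)_z=\sum_yL_{zy}(f_y-f_z)^2+2f_z(Lf)_z-\omega_zf_z^2\le0 .\qed
\]

The first assertion of the next lemma is a theorem of Chen \cite{Chen}; see also \cite{DMS}. We give a proof because it also yields the second assertion.

\begin{lemma}\label{lem:square}
Let $A$ be a Stieltjes matrix, $C=A^{-1}$ and $B=(C\circ C)^{-1}$. Then $B$ is Stieltjes. Moreover, $B(pq)\ge0$ whenever $Ap\ge0$ and $Aq\ge0$.
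\end{lemma}

\noindent\emph{Proof:}
By the Schur product theorem, $B$ exists and is positive definite. Suppose first that $Ap$ is strictly positive, so that $p$ is too. Apply Lemma \ref{lem:LQ} to $L=\diag(p)A\diag(p)$. It gives
\[
p^2\,B(p^2)=Q^{-1}\one=(LQ)^{-1}L\one\ge0 .
\]
By continuity, $B(p^2)\ge0$ whenever $Ap\ge0$.

Next fix an index $a$ and let $S$ be its complement. The matrix $(C_{SS})^{-1}$ is Stieltjes, and $(C_{SS})^{-1}C_{Sa}=-A_{Sa}/A_{aa}\ge0$. The first step, applied to this matrix and to $p=C_{Sa}$, gives
\[
0\le\big((C\circ C)_{SS}\big)^{-1}(C\circ C)_{Sa}=-B_{Sa}/B_{aa}.
\]
Hence $B$ is a Z-matrix.

For the last assertion we may assume, by continuity, that $p$ and $q$ are strictly positive. Fix $z$ and let $c=q_z/p_z$. The vector $f=\frac12(cp^2+q^2/c)-pq$ is non-negative and vanishes at $z$, so $(Bf)_z\le0$. Therefore $(B(pq))_z\ge\frac12\big(cB(p^2)+B(q^2)/c\big)_z\ge0$. \qed

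\begin{lemma}\label{lem:mass}
Every mass is a non-decreasing function of every coupling and field. Moreover $\partial m_v/\partial k_v\le1-m_v^2$.
\end{lemma}

\noindent\emph{Proof:}
Fields are couplings to the vertex $g$, so it is enough to consider \eqref{def:Sigma}. Differentiating $\Sigma_{xx}=1$ with respect to $K_{ab}$ shows that the vector $\eta_x=\partial\Lambda_x/\partial K_{ab}$ solves $(\Sigma\circ\Sigma)\eta=2\Sigma_a\Sigma_b$. Lemma \ref{lem:square} gives $\eta\ge0$. Differentiating $(\Lambda-K)m=k$ then gives
\[
\frac{\partial m}{\partial k_v}=C\Big(e_v-\frac{\partial\Lambda}{\partial k_v}\,m\Big)\le C_v ,
\]
and $C_{vv}=1-m_v^2$. \qed

\subsection{Proof of Theorem \ref{th:Z}}

Let $\Lambda$ be the masses of $J$, and let $\Sigma=\Sigma(J)$. If $S$ has unit diagonal, the bracket in \eqref{boundZ} equals $\frac12[\Tr\Lambda-\Tr((\Lambda-J)S)+\log\det S]$. This is at most $F(J)$, with equality at $S=\Sigma$. So the equality in \eqref{boundZ} holds.

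Put $z=2^{-n}\mathcal Z$. We prove by induction on the number of edges that
\begin{equation}\label{unnorm}
z\,\chi_{xy}\ge e^{F}\,\Sigma_{xy}\qquad\text{for all }x,y.
\end{equation}
The case $x=y$ is the theorem. When there are no edges, both sides are equal. Otherwise we may assume that $x$ has a neighbor $v$. Indeed, for $x=y$ the statement does not depend on $x$, and for $x\ne y$ with $x$ isolated both sides vanish.

Write $j=J_{xv}$, and use a superscript $0$ for the model in which this coupling is set to zero. From $e^{j\sigma_x\sigma_v}=\cosh j+\sigma_x\sigma_v\sinh j$ and the induction hypothesis,
\begin{equation}\label{step}
z\,\chi_{xy}=z^0\big(\chi^0_{xy}\cosh j+\chi^0_{vy}\sinh j\big)\ge e^{F^0}\big(\Sigma^0_{xy}\cosh j+\Sigma^0_{vy}\sinh j\big).
\end{equation}
Let $s=\Sigma_{xv}$ and $W=V\setminus\{x,v\}$. We can write
\[
\Sigma_{xy}=a+a's,\qquad \Sigma_{vy}=as+a'.
\]
Here $(a,a')=(1,0)$ if $y=x$, and $(a,a')=(0,1)$ if $y=v$. If $y\in W$, then $a$ and $a'$ are the entries at $y$ of $((\Lambda-J)_{WW})^{-1}J_{Wx}$ and $((\Lambda-J)_{WW})^{-1}J_{Wv}$. Since $\Lambda\ge\Lambda^0$, we have $0\le a\le a^0$ and $0\le a'\le a'^0$.

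Lemma \ref{lem:mass}, with $x$ in the role of $g$, gives $\partial s/\partial j\le1-s^2$. By \eqref{def:F}, $\partial F/\partial j=s$. Integrating these two relations gives
\[
s\le\tanh(j+\atanh s^0)=\frac{s^0\cosh j+\sinh j}{\cosh j+s^0\sinh j},\qquad e^{F-F^0}\le\cosh j+s^0\sinh j .
\]
It follows that
\[
e^F\Sigma_{xy}\le e^{F^0}\big[a^0(\cosh j+s^0\sinh j)+a'^0(s^0\cosh j+\sinh j)\big].
\]
This is the right-hand side of \eqref{step}, which proves \eqref{unnorm}. \qed

\subsection{Proof of Theorem \ref{th:main}}

Consider the spherical model on a finite set $U$, and fix $v\in U$. Define the \emph{pinned magnetization} $m^+$ as follows. We set $m_v^+=1$. On $U\setminus\{v\}$, $m^+$ is the spherical magnetization for the restriction of $K$ and the fields $k_x+K_{xv}$. It does not depend on $k_v$. The main estimate of the paper is the following.

\begin{proposition}\label{prop:pin}
Let $K$ be a coupling matrix on $U$ whose masses in zero field are at most $1+\eps$. Then for all fields $k\ge0$ and all $x,v\in U$,
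\begin{equation}\label{pin15}
0\le\frac{\partial m_x}{\partial k_v}\le15\,(m_x^+-m_x)
\end{equation}
and
\begin{equation}\label{pin}
\frac{\partial m_x}{\partial k_v}\le\kappa(\eps)\,(1+m_v)\,(m_x^+-m_x).
\end{equation}
\end{proposition}

We first deduce the theorem. Put $\kappa=\kappa(\eps)$. By monotonicity we may take $J=\kappa K$ and $h=\kappa k$. By Lemma \ref{lem:mass}, the restriction of $K$ to any $U\subset V$ satisfies the hypothesis of Proposition \ref{prop:pin}. We claim that for every $U\subset V$ and \emph{every} $k\ge0$ on $U$, the Ising model on $U$ with couplings $\kappa K$ and fields $\kappa k$ satisfies $M\ge m$. We use induction on $|U|$ and, for fixed $U$, on the number of non-zero fields. If $k=0$, both sides vanish.

Otherwise, choose $v$ with $k_v>0$. Replace $k_v$ by a variable $t\ge0$, and denote $\partial/\partial t$ by a dot. At $t=0$ we have $M\ge m$, by the inner induction. Let $M_x^+=\E(\sigma_x\mid\sigma_v=1)$. On $U\setminus\{v\}$, this is the Ising magnetization for the fields $\kappa(k_x+K_{xv})$. So $M^+\ge m^+$, by the outer induction. For the Ising model we have the identity
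\begin{equation}\label{isingpin}
\dot M_x=\kappa\,(\chi_{xv}-M_xM_v)=\kappa\,(1+M_v)(M_x^+-M_x).
\end{equation}
For $x=v$ it reads $\dot M_v=\kappa(1-M_v^2)$, whereas $\dot m_v\le1-m_v^2$. Hence $M_v\ge m_v$ for all $t$. For any other $x$, at any $t$ where $M_x<m_x$, we get from \eqref{isingpin} and Proposition \ref{prop:pin} that
\[
\dot M_x\ge\kappa(1+m_v)(m_x^+-m_x)\ge\dot m_x .
\]
So $M_x-m_x$ cannot become negative. This proves the claim, and \eqref{boundM} is the case $U=V$.

For \eqref{boundchi}, fix $y$. In zero field, $\chi_{xy}$ is the Ising magnetization at $x$ on $V\setminus\{y\}$, with fields $\kappa K_{xy}$. Likewise $\Sigma_{xy}$ is the spherical magnetization on $V\setminus\{y\}$ with fields $K_{xy}$, and the masses there are unchanged. So \eqref{boundchi} follows from \eqref{boundM}. \qed
\medskip

For percolation, let $M_x$ be the probability that $x$ is connected to $g$, and let $M_x^+$ be the same probability after $v$ is merged with $g$. Then $\dot M_x=\kappa(M_x^+-M_x)$. The same induction works with \eqref{pin15} and $\kappa=15$.

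\subsection{The response of the spherical model}\label{sec:response}

The rest of the paper proves Proposition \ref{prop:pin}. All the quantities in it are continuous in $k$, so we assume that $k$ is strictly positive. Then $0<m_x<1$ for all $x$. A dot denotes the derivative with respect to $t=k_v$.

We normalize by the magnetization. With $D=\diag(m)$, set
\[
L=D(\Lambda-K)D,\qquad \Gamma=L^{-1}=D^{-1}CD^{-1},\qquad Q=\Gamma\circ\Gamma,
\]
\[
s=m_v,\qquad R=\Gamma_{vv}=\frac{1-s^2}{s^2}.
\]
The matrix $L$ is Stieltjes, and $\omega=L\one=mk$ is strictly positive. By Lemma \ref{lem:square}, $Q^{-1}$ is Stieltjes and $Q^{-1}\one\ge0$. Define
\begin{equation}\label{XN}
X=(L+2Q^{-1})^{-1},\qquad N=2XQ^{-1}=(I+\tfrac12QL)^{-1}.
\end{equation}
Then $X^{-1}$ is Stieltjes. By Lemma \ref{lem:LQ}, $I+\frac12QL$ is a Z-matrix with row sums at least $1$. Since also $\Gamma-X=N\Gamma$, we obtain
\begin{equation}\label{signs}
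N\ge0,\qquad N\one\le\one,\qquad NQ=2X,\qquad 0\le X\le\Gamma .
\end{equation}

\paragraph{First derivative.}
Let $u=\dot m/m$ and $\nu_x=m_x^2\dot\Lambda_x$. Lemma \ref{lem:mass} gives $\nu\ge0$. Differentiating $(\Lambda-K)m=k$ and $C_{xx}+m_x^2=1$ gives
\begin{equation}\label{first}
Lu+\nu=s\,e_v,\qquad Q\nu=2u .
\end{equation}
Therefore
\begin{equation}\label{u}
u=sX_v\ge0,\qquad u+\Gamma\nu=s\Gamma_v .
\end{equation}
The maximum principle for $L$, applied to $R\one-\Gamma_v$ with $S=\{v\}$, gives $\Gamma_v\le R\one$. Hence $2u_v=(Q\nu)_v\le R(\Gamma\nu)_v=R(sR-u_v)$. Since $\dot s=su_v$, this reads
\begin{equation}\label{ell}
\dot s\le\ell(s):=\frac{(1-s^2)^2}{1+s^2}.
\end{equation}

\paragraph{Limit of a large field.}
We claim that
\begin{equation}\label{limit}
m_x(t)\ \text{ increases to }\ m_x^+\ \text{ as }t\to\infty .
\end{equation}
By \eqref{u}, $m$ is non-decreasing, so it has a strictly positive limit. From $s\ge C_{vv}t=(1-s^2)t$ we get $s\to1$, and so $\Lambda_v\ge1/C_{vv}\to\infty$. For $x\ne v$, the mass $\Lambda_x=(k_x+(Km)_x)/m_x$ has a finite limit. With $W=U\setminus\{v\}$, block inversion gives
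\[
(C_{WW})^{-1}=(\Lambda-K)_{WW}-K_{Wv}K_{vW}/\Lambda_v .
\]
The entries of $C$ are bounded by $1$, so the limit of $(\Lambda-K)_{WW}$ is positive definite. The limits therefore solve \eqref{def:m} on $W$, with fields $k_x+K_{xv}$. Uniqueness gives \eqref{limit}.

\paragraph{Second derivative.}
Let $u_2=\ddot m/m$ and $(\nu_2)_x=m_x^2\ddot\Lambda_x$. Differentiate the two equations of \eqref{def:m} twice, using $\ddot C=2C\dot\Lambda C\dot\Lambda C-C\ddot\Lambda C$. This gives
\[
Lu_2+2\nu u+\nu_2=0,\qquad Q\nu_2=2u_2+2u^2+2q,\qquad q_z=\sum_{a,b}\Gamma_{za}\nu_a\Gamma_{ab}\nu_b\Gamma_{bz}.
\]
Eliminating $\nu_2$, we find
\[
-u_2=2X(\nu u)+N(u^2)+Nq .
\]
By \eqref{signs}, $N(\Gamma_a^2)=2X_a$. Since $N\ge0$, the Cauchy--Schwarz inequality gives $(N(\Gamma_a\Gamma_b))_x\le2\sqrt{X_{xa}X_{xb}}$. Hence
\begin{equation}\label{second}
-\frac{\ddot m_x}{m_x}\le2\big(X(\nu u)\big)_x+\big(N(u^2)\big)_x+2\sum_{a,b}\nu_a\Gamma_{ab}\nu_b\sqrt{X_{xa}X_{xb}} .
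\end{equation}

We must bound the right-hand side by a multiple of $u_x$, although the sums run over the whole graph. The next lemma does this by splitting the graph into level sets of $u$.

\begin{lemma}\label{lem:levels}
Let $\alpha>0$ and $0\le\mu\le\nu$ be such that $u+\Gamma\mu=\alpha\Gamma_v$, and call this vector $\varphi$. Then for every $\tau>0$,
\begin{equation}
X(\mu\varphi)\le\Big[\alpha\sqrt{2(Q\mu)_v/\tau}+8\sqrt{2\alpha\tau}+\tfrac{16}3\tau\Big]\,u .
\end{equation}
\end{lemma}

\noindent\emph{Proof:}
Since $X^{-1}u=se_v\ge0$, the maximum principle for $X^{-1}$ has the following consequence:
\begin{equation}\label{dom}
\text{if $f$ vanishes outside $S$, $c\ge0$ and $Xf\le cu$ on $S$, then $Xf\le cu$ everywhere.}
\end{equation}
We have $Q\mu\le Q\nu=2u$. In particular, $\mu$ vanishes wherever $u$ does. Since $\Gamma\omega=\one$, taking the scalar product of $\Gamma\mu\le\alpha\Gamma_v$ with $\omega$ gives $\sum_a\mu_a\le\alpha$. By Cauchy--Schwarz, $\Gamma\mu\le\sqrt{\alpha\,Q\mu}$, and so
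\begin{equation}\label{phi}
\varphi\le u+\sqrt{2\alpha u}.
\end{equation}

Consider first $S=\{u>\tau\}$. For $z\in S$, the bound $X\le\Gamma$ and Cauchy--Schwarz give
\[
\big(X(\mu\varphi\one_S)\big)_z\le\alpha\sum_a\mu_a\Gamma_{za}\Gamma_{va}\le\alpha\sqrt{(Q\mu)_z(Q\mu)_v}\le\alpha\sqrt{2(Q\mu)_v/\tau}\;u_z .
\]
By \eqref{dom}, the resulting bound holds for every $z$.

Consider next $S=\{r/4<u\le r\}$, for some $r>0$. On $S$ we have $Q(\mu\one_S)\le2u\le2r$. Since $Q^{-1}\one\ge0$, the maximum principle for $Q^{-1}$ gives $Q(\mu\one_S)\le2r\one$ everywhere. By \eqref{signs},
\[
X(\mu\one_S)=\tfrac12NQ(\mu\one_S)\le r\one .
\]
So $X(\mu\one_S)\le4u$ on $S$, and hence everywhere, by \eqref{dom}. Together with \eqref{phi}, this gives
\[
X(\mu\varphi\one_S)\le4\big(r+\sqrt{2\alpha r}\big)u .
\]
Summing over $r=\tau4^{-i}$, $i\ge0$, produces the last two terms. \qed

\subsection{Proof of Proposition \ref{prop:pin}: the universal constant}

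By \eqref{u} we have $u\le s\Gamma_v$, so $N(u^2)\le2s^2X_v=2su$. In the last term of \eqref{second}, use $2\sqrt{X_{xa}X_{xb}}\le X_{xa}+X_{xb}$. That term is then at most $2(X(\nu\,\Gamma\nu))_x$. With $\varphi=u+\Gamma\nu=s\Gamma_v$, we obtain
\[
-\ddot m/m\le2su+2X(\nu\varphi).
\]
Apply Lemma \ref{lem:levels} with $\mu=\nu$, $\alpha=s$ and $\tau=(1-s^2)/6$. By \eqref{first} and \eqref{ell}, $s(Q\nu)_v=2\dot s\le2(1-s^2)^2$. The bracket in the lemma is therefore at most
\[
\Big(2\sqrt6+\frac8{\sqrt3}\Big)\sqrt{s(1-s^2)}+\frac89(1-s^2)\ \le\ 6+\frac89(1-s^2),
\]
because $s(1-s^2)\le2/(3\sqrt3)$. Since $2s+\frac{16}9(1-s^2)\le3$, we get
\[
-\ddot m_x\le15\,\dot m_x .
\]
This holds for all $t>0$, so $\dot m_x(t')\ge e^{-15(t'-t)}\dot m_x(t)$ for $t'\ge t$. Integrating over $t'$ and using \eqref{limit} gives \eqref{pin15}.

\subsection{Proof of Proposition \ref{prop:pin}: small reaction}

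If $\eps>1/4$, then $\kappa(\eps)=15$ and \eqref{pin} follows from \eqref{pin15}. The case $\eps=0$ follows by letting $\eps$ decrease to $0$. So we assume that $0<\eps\le1/4$. We separate the contribution of the vertex $v$ from that of the others. Write
\[
\nu=s(1-\gamma)\,e_v+\mu,\qquad \mu_v=0,\qquad \alpha=s\gamma .
\]
Then \eqref{u} becomes $u+\Gamma\mu=\alpha\Gamma_v=:\varphi$. Since $u_v>0$ and $\nu_v\ge0$, we have $0<\gamma\le1$.

\paragraph{Step 1: the other vertices have little effect at $v$.}
Let $\Lambda^0$ and $\Sigma^0$ be the masses and correlations on $U$ in zero field. By Lemma \ref{lem:mass}, $\Lambda\ge\Lambda^0$, so $C\le\Sigma^0$. Using \eqref{onsager},
\[
L_{vv}R=\Lambda_vC_{vv}=1+(KC)_{vv}\le1+(K\Sigma^0)_{vv}=\Lambda_v^0\le1+\eps .
\]
Consider the vector $p=\Gamma_v-e_v/L_{vv}$. It equals $\Gamma_v$ away from $v$, and $p_v\le\eps R$. It satisfies $Lp=e_v-L_v/L_{vv}\ge0$. Lemma \ref{lem:square}, with $q=\one$, then gives $Q^{-1}p\ge0$.

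Away from $v$ we have $\Gamma\mu\le\alpha p$ and $Q\mu\le2u\le2\alpha p$. Since $\mu_v=0$, the maximum principles for $L$ and for $Q^{-1}$ extend these two inequalities to $v$. Thus
\begin{equation}\label{pis}
(\Gamma\mu)_v=\pi_1\alpha R,\qquad (Q\mu)_v=2\pi_2\alpha R,\qquad \pi_1,\pi_2\in[0,\eps].
\end{equation}
Hence $u_v=(1-\pi_1)\alpha R$, and the equation $(Q\nu)_v=2u_v$ becomes
\[
(1-\gamma)R=2\gamma(1-\pi_1-\pi_2).
\]
Put $\gamma_0=R/(R+2)=(1-s^2)/(1+s^2)$, so that $\ell=(1-s^2)\gamma_0$. Solve for $\gamma$, and use $\dot s=(1-\pi_1)(1-s^2)\gamma$ and \eqref{ell}. This gives
\begin{equation}\label{local}
\gamma_0\le\gamma\le(1+4\eps)\gamma_0,\qquad \nu_vR\le s(1-\gamma_0)R=2s\gamma_0,\qquad (1-\eps)\ell\le\dot s\le\ell .
\end{equation}

\paragraph{Step 2: the second derivative.}
Recall that $u_x=sX_{xv}$. We estimate the three terms of \eqref{second}. The first equals $2\nu_vu_vX_{xv}+2(X(\mu u))_x$. Since $u\le\alpha\Gamma_v$, the second is at most $2\alpha^2X_{xv}=2s\gamma^2u_x$.

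The double sum in the third term splits into three parts. The term $a=b=v$ is $\nu_v^2RX_{xv}$. The terms with $a,b\ne v$ add up to at most $(X(\mu\,\Gamma\mu))_x$, as before. For the mixed terms, use $2\sqrt{X_{xv}X_{xa}}\le X_{xv}/\gamma+\gamma X_{xa}$, together with \eqref{pis} and $\gamma\nu_v\le\alpha$:
\[
2\nu_v\sum_a\mu_a\Gamma_{va}\sqrt{X_{xv}X_{xa}}\le\eps\,\nu_vR\,u_x+\big(X(\mu\varphi)\big)_x .
\]
Adding all the contributions, and using $u_v+\nu_vR\le sR$, we get
\begin{equation}\label{split}
-\ddot m/m\le\big[2(1+\eps)\nu_vR+2s\gamma^2\big]u+4X(\mu\varphi).
\end{equation}
By \eqref{local}, the bracket is at most $c_0+28\eps\gamma_0$, where
\[
c_0:=2s\gamma_0(2+\gamma_0)=-\ell'(s).
\]
For the last term of \eqref{split}, apply Lemma \ref{lem:levels} with $\tau=\sqrt\eps\,\gamma^2$. By \eqref{pis} and $1-s^2\le2\gamma$,
\[
2\alpha^2(Q\mu)_v\le4\eps\alpha^3R=4\eps s\gamma^3(1-s^2)\le8\eps\gamma^4 .
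\]
Since $\alpha\le1$ and $\gamma\le2\gamma_0$, the lemma gives
\[
X(\mu\varphi)\le\big(\sqrt8+8\sqrt2+\tfrac{16}3\big)\eps^{1/4}\gamma\,u\le40\,\eps^{1/4}\gamma_0\,u .
\]
We conclude that
\begin{equation}\label{sharpsecond}
-\ddot m_x\le\big(c_0+188\,\eps^{1/4}\gamma_0\big)\,\dot m_x .
\end{equation}

\paragraph{Step 3: integration.}
Let
\[
\Phi(s)=\frac{1-s}{\ell(s)}=\frac1{(1+s)\gamma_0}.
\]
Then $\gamma_0\Phi\le1$ and $\Phi'\ell=c_0\Phi-1$. Also $c_0\Phi=2s(2+\gamma_0)/(1+s)$ lies in $[0,3]$, so $|\Phi'\ell|\le2$. By the last inequality in \eqref{local}, the derivative of $\Phi(s(t))$ satisfies
\[
c_0\Phi-1-2\eps\ \le\ \dot\Phi\ \le\ 2 .
\]
Combining this with \eqref{sharpsecond},
\begin{equation}\label{final}
\frac{d}{dt}\big(\Phi\,\dot m_x\big)\ge-\big(1+2\eps+188\,\eps^{1/4}\big)\dot m_x\ge-\big(1+200\,\eps^{1/4}\big)\dot m_x .
\end{equation}
The function $\Phi$ grows at most linearly in $t$, and $\dot m_x$ is non-negative and integrable. So $\Phi\dot m_x$ tends to $0$ along some sequence $t_i\to\infty$. Integrating \eqref{final} from $t$ to $t_i$ and using \eqref{limit}, we obtain
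\[
\Phi\,\dot m_x\le\big(1+200\,\eps^{1/4}\big)(m_x^+-m_x).
\]
Finally, $\Phi\ge1/(1+s)$. Together with \eqref{pin15}, this proves \eqref{pin}, and completes the proofs of Proposition \ref{prop:pin} and Theorem \ref{th:main}. \qed

\end{document}
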